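# Nearest Neighbour Prediction on a Spine: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbster, Lever and Pontil showed that the nearest neighbour algorithm, run on a depth-first ordering of a graph, has a mistake bound logarithmic in the number of vertices. We prove their theorem by a short counting argument. The ordering is divided into blocks, one mistake is conceded in each block, and every other mistake is charged to a cut edge. The proof uses no probability and no outside results. It also lowers the constant $1/\ln 2$ in the original bound to $1$, and on path graphs it gives the exact worst case of the algorithm.

## 1 Introduction

We consider a game played on a known connected graph $\mathcal G$ whose $n$ vertices carry hidden labels. In each trial *nature* names a vertex, the *learner* guesses its label, and the label is disclosed. We wish to bound the number $M$ of wrong guesses in terms of the *cut size* $\Phi_{\mathcal G}(\boldsymbol u)$, the number of edges whose ends disagree under the labelling $\boldsymbol u$.

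Herbster, Lever and Pontil [8] arrange the vertices along a path, called a *spine*, and predict with the 1-nearest neighbour (1-NN) algorithm on that path. Their main theorem [8, Theorem 7] is the bound

$$M\le 2\Phi_{\mathcal G}(\boldsymbol u)\max\left[0,\log_2\frac{n-1}{2\Phi_{\mathcal G}(\boldsymbol u)}\right]+\frac{2\Phi_{\mathcal G}(\boldsymbol u)}{\ln 2}+1. \tag{1}$$

We derive (1) from two observations. Once a block of $2^j$ consecutive vertices has been visited, every later query in it has a neighbour at distance less than $2^j$. And each time a label is copied across a given edge, it travels at most half as far as the previous label copied across that edge. Apart from first visits to blocks, a cut edge therefore causes at most $j$ mistakes. Sections 4 and 5 contain the whole proof. Section 3 serves only to show that this count is exact on paths.

**Previous work.** The spine and its cut inequality (Section 4) are from [8]. The proof of (1) given there places a Markov random field on the labellings of a path and computes its conditional probabilities, in order to identify 1-NN with a weighted Halving algorithm. It then applies the Halving mistake bound and tunes the prior. We need none of these steps.

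The closest combinatorial arguments are [5] and [2], and we take an idea from each. Fakcharoenphol and Kijsirikul [5] charge a mistake to a cut edge on the route along which the label was copied. With a congestion theorem for online routing [1], this gives $O(\Phi_{\mathcal G}(\boldsymbol u)\log n)$ mistakes, a bound which lacks the division by the cut size inside the logarithm. Cesa-Bianchi, Gentile, Vitale and Zappella [2] analyse 1-NN on weighted paths by halving distances within each run of equal labels and summing over the runs. Their bound is stated up to a constant factor. Neither result yields (1).

Conceding one mistake for each set of a cover is also a known device. It appears in the bound for Herbster's Pounce algorithm [7] and in the nearest neighbour analysis of Dasgupta and So [4], and it is related to the separation argument for greedy online Steiner trees [6]. Our contribution is to combine the charging argument with a cover by blocks of one fixed size. Every cut edge then has the same allowance, so there are no run lengths to track or average, and nothing is lost in the constants.

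Recently, Daga and Ramu [3] determined the best mistake bound achievable by any learner on binary sequences with a given budget of label changes (with both end labels fixed when the budget is odd). Our concern, as in (1), is the 1-NN algorithm itself.

## 2 Preliminaries

Throughout, $\mathcal G=(V,E)$ is a connected, unweighted graph with $n$ vertices.

**Definition 1.** *An edge $(v,w)$ is cut by a labelling $\boldsymbol u\in\{-1,1\}^V$ if $u_v\ne u_w$. The cut size $\Phi_{\mathcal G}(\boldsymbol u)$ is the number of cut edges of $\mathcal G$.*

A *trial sequence* is a sequence $(x_1,y_1),(x_2,y_2),\dots$ of queried vertices and their labels, with repetitions allowed. A labelling $\boldsymbol u$ is *consistent* with it if $u_{x_t}=y_t$ for every $t$. A vertex is *revealed* if it was queried in an earlier trial.

We number the vertices of a path graph $1,\dots,n$ in order. Given a query $x$, the 1-NN algorithm selects a revealed vertex $z$ minimising $|x-z|$ and predicts its label. We call $z$ the *neighbour* of the query. The first prediction and the resolution of ties are arbitrary. In particular, our upper bounds hold for every outcome of the random tie-breaking used in [8].

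When the cut size is zero, terms that have it as a factor are read as zero.

## 3 Limitations of nearest neighbour prediction

We first record how many mistakes nature can force by binary search. The proof of (1) does not use this result.

**Theorem 2.** *Let $k\ge1$ and $j\ge0$ be integers with $k2^j\le n-1<k2^{j+1}$. For any deterministic version of 1-NN on the $n$-vertex path, some trial sequence consistent with a labelling of cut size $k$ forces $\lceil n/2^j\rceil+jk$ mistakes.*

*Proof.* Let $q=\lfloor (n-1)/2^j\rfloor$, so that $k\le q<2k$. Starting at vertex 1, lay $k$ segments end to end, $q-k$ of them with $2^{j+1}$ edges and the others with $2^j$ edges. They use $q2^j\le n-1$ edges in all.

Nature contradicts every prediction. It first queries the $k+1$ segment ends from left to right, so their labels alternate. In each segment it then queries the midpoint, passes to the half whose ends disagree, and repeats until one edge remains. The revealed labels change once in each segment, so they extend to a labelling of cut size $k$. The number of trials, all of them mistakes, is

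$$(k+1)+jk+(q-k)=\lceil n/2^j\rceil+jk. \qquad\square$$

## 4 Embedding a graph in a path

We recall the construction of [8]. A depth-first search of $\mathcal G$, including its backtracking steps, traces a walk that visits every vertex and uses each edge at most twice. Keep any one occurrence of each vertex in this walk. The path $\mathcal S$ joining the kept vertices in order is a *spine* of $\mathcal G$.

Fix a labelling $\boldsymbol u$. Along the walk, the label changes at most $2\Phi_{\mathcal G}(\boldsymbol u)$ times. Deleting terms from a sequence cannot increase its number of changes, so

$$\Phi_{\mathcal S}(\boldsymbol u)\le 2\Phi_{\mathcal G}(\boldsymbol u). \tag{2}$$

## 5 Counting mistakes on a spine

We bound the mistakes on a path and then pass to general graphs through (2).

**Theorem 3.** *Let 1-NN be run on an $n$-vertex path $\mathcal P$, and let $\boldsymbol u$ be consistent with the trial sequence. For every integer $j\ge0$, the number of mistakes satisfies*

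$$M\le \lceil n/2^j\rceil+j\,\Phi_{\mathcal P}(\boldsymbol u). \tag{3}$$

*Proof.* Divide the path into $\lceil n/2^j\rceil$ blocks of at most $2^j$ consecutive vertices, and set aside the first trial in each block. Consider any other mistake, with query $x$ and neighbour $z$. Since $u_x\ne u_z$, some edge between $x$ and $z$ is cut. Charge the mistake to one such edge, and call $|x-z|$ its *length*. The block of $x$ already contains a revealed vertex, so $1\le|x-z|<2^j$.

Suppose an edge $e$ is charged by a mistake whose query and neighbour, in increasing order, are $a<b$. Suppose $e$ is later charged again, with query $x$ and neighbour $z$. By then $a$ and $b$ are both revealed. If $x\le a$, then $z\le a$, since $a$ is closer to $x$ than any vertex to the right of $a$. But then $e$ does not lie between $x$ and $z$. The case $x\ge b$ is excluded in the same way. Hence $a<x<b$, and

$$|x-z|\le\min(x-a,\;b-x)\le\frac{b-a}{2}.$$

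Thus the successive lengths charged to $e$ at least halve. They all lie in $[1,2^j)$, so there are at most $j$ of them. Summing over the cut edges and adding the trials set aside gives (3). $\square$

The blocks belong to the analysis alone, so $j$ may depend on $\boldsymbol u$. Choosing it gives the main result.

**Theorem 4.** *Let 1-NN be run on any spine of a connected, unweighted, $n$-vertex graph $\mathcal G$, and let $\boldsymbol u$ be consistent with the trial sequence. Then*

$$M\le 2\Phi_{\mathcal G}(\boldsymbol u)\max\left[0,\log_2\frac{n-1}{2\Phi_{\mathcal G}(\boldsymbol u)}\right]+2\Phi_{\mathcal G}(\boldsymbol u)+1. \tag{4}$$

*In particular (1) holds, since $1<1/\ln2$.*

*Proof.* Put $K=2\Phi_{\mathcal G}(\boldsymbol u)$. If $K=0$, the labelling is constant and only the first trial can be a mistake. Otherwise write

$$\max\left[0,\log_2\frac{n-1}{K}\right]=j+\theta,$$

where $j\ge 0$ is an integer and $0\le\theta<1$. Then $n-1\le K2^{j+\theta}$, and $2^\theta\le1+\theta$ by convexity. By (2) and (3),

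$$M\le 1+\frac{n-1}{2^j}+jK\le 1+K(2^\theta+j)\le K(j+\theta)+K+1. \qquad\square$$

When 1-NN is run directly on a path $\mathcal P$, the same calculation applies with $K=\Phi_{\mathcal P}(\boldsymbol u)\le n-1$ and gives

$$M\le\Phi_{\mathcal P}(\boldsymbol u)\log_2\frac{n-1}{\Phi_{\mathcal P}(\boldsymbol u)}+\Phi_{\mathcal P}(\boldsymbol u)+1. \tag{5}$$

This is the path bound [8, Theorem 4], again with $1$ in place of $1/\ln 2$. By Theorem 2, the bound (3) with the best choice of $j$ is attained for every $n$ and every cut size $1\le k\le n-1$. The bound (5) is attained whenever $(n-1)/k$ is a power of two.

The proofs of (2)–(5) only ask whether two labels are equal. These bounds therefore hold unchanged for any number of classes.

## 6 Conclusion

We have proved the logarithmic mistake bound for prediction on a spine by counting one mistake per block and $j$ mistakes per cut edge. The algorithm is that of [8], and the resulting bound is slightly stronger, independent of tie-breaking, and exact on paths in the form (3). The Bayesian interpretation of 1-NN in [8] remains of independent interest, but the mistake bound does not require it. We have not revisited the separate support tree algorithm that [8] gives for clustered graphs.

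## References

[1] B. Awerbuch and Y. Azar. Competitive multicast routing. *Wireless Networks*, 1(1):107–114, 1995.

[2] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637, 2012.

[3] M. Daga and S. P. Ramu. How many mistakes does it take to learn an interval? Exact Littlestone dimensions of intervals and their unions. arXiv:2611.28727, 2026.

[4] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. arXiv:2410.23644, 2024.

[5] J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

[6] N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*, 10:113–121, 1993.

[7] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *19th International Conference on Algorithmic Learning Theory*, pages 54–69, 2008.

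[8] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *Advances in Neural Information Processing Systems 21*, 2008.
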